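\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\GWe}{\mathrm{GW}^{\mathrm{em}}}
\newcommand{\GMe}{\mathrm{GM}^{\mathrm{em}}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\Riem}{\mathsf{R}}
\newcommand{\Geo}{\mathsf{G}}

\title{Comparing Gromov-Wasserstein and Sturm Distances\\ on Manifolds of Bounded Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric measure spaces can be compared by minimizing the $L^p$ distortion of a coupling, which gives the Gromov-Wasserstein (GW) distance, or by transporting mass inside a common ambient space, which gives Sturm's distance. The first is at most twice the second, and there is no linear bound in the other direction when $p<\infty$. M\'emoli and Needham extended both facts to the Monge versions of these distances. We study how far the inequality can be reversed for closed Riemannian $n$-manifolds with bounded curvature, bounded diameter and injectivity radius bounded below. On such a class, we show that Sturm's distance is at most a constant times the GW distance raised to the power $2p/(2p+n-1)$, and likewise for the Monge versions. This exponent is optimal for surfaces for every $p\in[1,\infty)$, and in dimension $n\geq 3$ whenever $p\geq\lfloor n/2\rfloor+1$. The examples for $n\geq3$ come from Nikodym sets in curved spaces. For the remaining values of $p$, we determine the best Riemannian exponent within a factor of $3/2$, and we show that our exponent is optimal on a larger class which includes normed tori.
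\end{abstract}

\section{Introduction}

The name Gromov-Wasserstein is attached to two different distances between metric measure spaces. One, due to M\'emoli \cite{M11}, measures how much a correspondence distorts pairwise distances; it is the one usually computed in shape analysis. The other, due to Sturm \cite{S06}, places both spaces in a third and measures how far mass has to move. A bound on Sturm's distance says more, since it gives an actual alignment of the two shapes. It is therefore useful to know how good an alignment is guaranteed by a small distortion.

We use the notation of M\'emoli and Needham \cite{MN}. In this paper, a \emph{metric measure space (mm-space)} $\mX=(X,d_X,\mu_X)$ is a compact metric space with a Borel probability measure of full support, and $p\in[1,\infty)$. The \emph{$p$-distortion} of a coupling $\pi$ of $\mu_X$ and $\mu_Y$ is
\[
\dis_p(\pi)\coloneqq\left(\iint|d_X(x,x')-d_Y(y,y')|^p\,\pi(dx\times dy)\,\pi(dx'\times dy')\right)^{1/p}.
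\]
The \emph{Gromov-Wasserstein (GW) distance} and \emph{Sturm's distance} are
\[
\GW_p(\mX,\mY)\coloneqq\inf_\pi\dis_p(\pi),\qquad
\GWe_p(\mX,\mY)\coloneqq\inf_{Z,\pi}\|d_Z\|_{L^p(\pi)},
\]
where $Z$ ranges over metric spaces containing isometric copies of $X$ and $Y$. Allowing only couplings induced by measure-preserving maps $X\to Y$ gives the \emph{Gromov-Monge (GM) distances} $\GM_p$ and $\GMe_p$.

It is shown in \cite[Theorem 5]{MN} that $\GM_p\leq2\,\GMe_p$. No linear reverse inequality holds \cite[Example 4.1]{MN}, but the counterexample consists of simplices with more and more vertices, which look nothing like the surfaces compared in the applications discussed there. This suggests our \textbf{main question}: how far can the inequality be reversed when both spaces are manifolds of controlled geometry?

For $n\geq2$ and $\Lambda\geq1$, let $\Riem(n,\Lambda)$ be the class of closed connected Riemannian $n$-manifolds with
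\[
|\mathrm{sec}|\leq\Lambda,\qquad\mathrm{inj}\geq1/\Lambda,\qquad\mathrm{diam}\leq\Lambda,
\]
equipped with geodesic distance and normalized volume. Let $\alpha(n,p)$ be the supremum of the exponents $\beta$ such that, for every $\Lambda$, an inequality $\GWe_p\leq C\,(\GW_p)^\beta$ holds on $\Riem(n,\Lambda)$. By \cite[Theorems 2 and 4]{MN}, the GM distances define the same number. Put
\[
p_2\coloneqq1,\qquad p_n\coloneqq\lfloor n/2\rfloor+1\quad(n\geq3).
\]
We prove the following.
\begin{itemize}
\item The reverse inequality holds with exponent $2p/(2p+n-1)$ for all $n$ and $p$ (Theorem \ref{thm:upper}). It holds for each coupling separately, and on a class of geodesic spaces which contains $\Riem(n,\Lambda)$.
\item This exponent cannot be improved when $p\geq p_n$, even if $\GWe_p$ is replaced by the smaller distance $\GWe_1$ (Theorem \ref{thm:sharp}). Thus
\[
\alpha(n,p)=\frac{2p}{2p+n-1}\qquad\text{for }p\geq p_n.
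\]
For the usual choice $p=2$, the optimal exponent is $4/5$ for surfaces and $2/3$ for $3$-manifolds.
\item For all $n$ and $p$ we have $\alpha(n,p)\leq3p/(3p+n-1)$, so bounded geometry does not restore bi-Lipschitz equivalence. On the larger class of Theorem \ref{thm:upper}, the exponent $2p/(2p+n-1)$ is optimal for all $n$ and $p$ (Theorem \ref{thm:allp}).
\end{itemize}
We do not determine $\alpha(n,p)$ exactly when $n\geq3$ and $p<p_n$.

Section \ref{sec:background} defines the larger class and reviews earlier work. Section \ref{sec:upper} proves the reverse inequality, and Section \ref{sec:examples} constructs the examples.

\section{Metric Measure Spaces of Bounded Geometry}\label{sec:background}

This section isolates the properties of manifolds that the reverse inequality uses.

\subsection{A Class of Geodesic Spaces}

\begin{definition}
Let $n\geq2$, $\Lambda\geq1$ and $\iota=1/\Lambda$. The class $\Geo(n,\Lambda)$ consists of the geodesic mm-spaces $(X,d,\mu)$ of diameter at most $\Lambda$ with the following properties.
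\begin{itemize}
\item[(G1)] Every open ball of radius $r\leq\iota$ has measure at least $r^n/\Lambda$.
\item[(G2)] If $d(x,x')\leq\iota$, there is a point $b$ with $d(x',b)=\iota$ and $d(x,b)=d(x,x')+\iota$.
\item[(G3)] If $o$ is a midpoint of $w$ and $w'$, and $d(o,w)=r\leq\iota$, then for every $a\in X$,
\[
d(a,w)^2+d(a,w')^2\leq2d(a,o)^2+2\Lambda r^2.
\]
\end{itemize}
\end{definition}

We have $\Riem(n,\Lambda)\subset\Geo(n,\Lambda')$ for some $\Lambda'=\Lambda'(n,\Lambda)$. Indeed, (G1) follows from the Bishop-Gromov inequality, (G2) from the injectivity radius bound, and (G3) from the Hessian comparison theorem. The upper curvature bound is not needed for this. All standard comparison results used below can be found in \cite{P}.

\subsection{Related Work}

The inequality $\GW_p\leq2\,\GWe_p$ and the simplex example are due to M\'emoli \cite{M11}. The closest predecessors of Theorem \ref{thm:upper} are the reverse estimates of M\'emoli \cite[Section 5]{M11} and Sturm \cite[Section 2]{S23}, which build on work of Greven, Pfaffelhuber and Winter \cite{GPW}. Those estimates depend on the masses of small balls, and give H\"older bounds on classes of doubling spaces. Our argument uses tubes around geodesics instead; run with balls, it would only give the exponent $p/(p+n)$. We know of no earlier determination of the optimal exponent for manifolds of bounded geometry.

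Several ingredients are borrowed. The gluing construction in Section \ref{sec:upper} is the usual one for Gromov-Hausdorff distance, as in the proof of \cite[Theorem 5]{MN}, with a variable gap. Lemma \ref{lem:tube} is an elementary relative of the excess estimates of Abresch and Gromoll \cite{AG} and Colding and Naber \cite{CN}. Our lower bounds on Sturm's distance use the quadrilateral inequality of nonpositive curvature (see \cite{BN}), with an error term.

Finally, Minicozzi and Sogge \cite{MS} constructed Riemannian metrics in which a family of geodesics fills an open set and yet runs, for a while, inside a submanifold of dimension $\lfloor n/2\rfloor+1$. Such a submanifold is called a Nikodym-type set, and they used it to disprove maximal function estimates in curved space. The background metric \eqref{eq:g} below is a variant of theirs. What we add is the perturbation of this metric and the estimates of the two distances.

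\section{A Reverse Inequality}\label{sec:upper}

In this section, $\sigma\coloneqq(n-1)/2$, and $c,C>0$ depend only on $n$, $p$ and $\Lambda$.

\begin{theorem}\label{thm:upper}
Let $\mX,\mY\in\Geo(n,\Lambda)$ and $p\in[1,\infty)$. Then, for $1\leq q\leq p+\frac{n-1}{2}$,
\[
\GWe_q(\mX,\mY)\leq C\,\GW_p(\mX,\mY)^{\frac{2p}{2p+n-1}}
\quad\text{and}\quad
\GMe_q(\mX,\mY)\leq C\,\GM_p(\mX,\mY)^{\frac{2p}{2p+n-1}}.
\]
\end{theorem}

The idea is that an error of size $\lambda$ in a single distance can be detected from every point of a tube of radius about $\sqrt\lambda$. For points $a,b$ of a metric space, write
\[
E_\lambda(a,b)\coloneqq\{w\mid d(a,w)+d(w,b)\leq d(a,b)+\lambda\}.
\]

\begin{lemma}\label{lem:tube}
In a space of the class $\Geo(n,\Lambda)$, if $d(a,b)\geq\iota/2$ and $0<\lambda\leq\Lambda$, then $\mu(E_\lambda(a,b))\geq c\lambda^\sigma$.
\end{lemma}

\begin{proof}
Put $r=\sqrt\lambda/(8\Lambda^2)\leq\iota$. Let $o$ lie in the middle half of a shortest path from $a$ to $b$, and let $d(w,o)<r$. By (G2), there is a point $w'$ such that $o$ is a midpoint of $w$ and $w'$. Since $d(a,o)\geq\iota/8$, property (G3) gives
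\[
d(a,w)+d(a,w')\leq2\sqrt{d(a,o)^2+\Lambda r^2}\leq2d(a,o)+8\Lambda^2r^2.
\]
Add the same inequality for $b$, and use $d(a,w')+d(w',b)\geq d(a,b)$. This yields
\[
d(a,w)+d(w,b)\leq d(a,b)+16\Lambda^2r^2,
\]
so $B(o,r)\subset E_\lambda(a,b)$. The middle half of the path contains the centers of at least $\iota/(8r)$ disjoint balls of this kind. By (G1), their total measure is at least $cr^{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a coupling $\pi$. For $z=(x,y)$ and $z'=(x',y')$ in $X\times Y$, put
\[
D(z,z')\coloneqq|d_X(x,x')-d_Y(y,y')|,\qquad G(z)\coloneqq\|D(z,\cdot)\|_{L^p(\pi)}.
\]
Suppose that $\lambda=D(z,z')>0$. We claim that
\begin{equation}\label{eq:witness}
\pi(W)\geq c\lambda^\sigma,\qquad\text{where }W\coloneqq\{w\in X\times Y\mid D(z,w)+D(z',w)\geq\lambda/2\}.
\end{equation}
By symmetry, we may assume that $d_X(x,x')=d_Y(y,y')+\lambda$. Write $w=(w_X,w_Y)$. If $w_Y\in E_{\lambda/2}(y,y')$, then
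\[
d_X(x,w_X)+d_X(w_X,x')\geq d_X(x,x')\geq d_Y(y,w_Y)+d_Y(w_Y,y')+\lambda/2,
\]
so $w\in W$. Hence $\pi(W)\geq\mu_Y(E_{\lambda/2}(y,y'))$. There are three cases.

If $d_Y(y,y')\geq\iota/2$, then \eqref{eq:witness} follows from Lemma \ref{lem:tube}. If $\lambda\geq\iota/2$, it follows from (G1), because $B(y,\iota/8)\subset E_{\lambda/2}(y,y')$. In the remaining case $d_X(x,x')<\iota$, and we choose $b\in X$ as in (G2). For $w_X\in E_{\lambda/2}(x',b)$ we have
\begin{align*}
d_X(x,w_X)-d_X(x',w_X)&\geq d_X(x,b)-d_X(w_X,b)-d_X(x',w_X)\\
&\geq d_X(x,x')-\lambda/2\\
&\geq d_Y(y,w_Y)-d_Y(y',w_Y)+\lambda/2.
\end{align*}
Again $w\in W$, and Lemma \ref{lem:tube}, now applied in $X$, proves \eqref{eq:witness}.

By \eqref{eq:witness} and Minkowski's inequality, $\lambda^{1+\sigma/p}\leq C(G(z)+G(z'))$. Therefore the function $h\coloneqq CG^{p/(p+\sigma)}$, with a suitable $C$, satisfies
\begin{equation}\label{eq:h}
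D(z,z')\leq h(z)+h(z')\qquad\text{for all }z,z'\in X\times Y.
\end{equation}
Given $\epsilon>0$, extend $d_X$ and $d_Y$ to $Z=X\sqcup Y$ by
\[
d_Z(x,y)\coloneqq\epsilon+\inf_{(x',y')\in X\times Y}\{d_X(x,x')+h(x',y')+d_Y(y',y)\}.
\]
The triangle inequality $d_X(x_1,x_2)\leq d_Z(x_1,y)+d_Z(x_2,y)$ and its counterpart for $d_Y$ follow from \eqref{eq:h}, and the others are immediate. So $d_Z$ is a metric, and $d_Z\leq h+\epsilon$ on $X\times Y$. For $q\leq p+\sigma$ we obtain
\[
\|d_Z\|_{L^q(\pi)}\leq\epsilon+\|h\|_{L^{p+\sigma}(\pi)}=\epsilon+C\,\dis_p(\pi)^{p/(p+\sigma)}.
\]
The same coupling appears on both sides. Letting $\epsilon\to0$ and taking the infimum over all couplings, or over those induced by maps, gives the two inequalities.
\end{proof}

\section{Optimality of the Exponent}\label{sec:examples}

Our examples are indexed by a parameter $\rho$, which ranges over the reciprocals of all sufficiently large integers. From now on, $c,C>0$ depend only on $n$ and $p$.

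\begin{theorem}\label{thm:sharp}
For every $n\geq2$, there are $\Lambda\geq1$ and manifolds $\mX,\mY_\rho\in\Riem(n,\Lambda)$ such that
\[
\GWe_1(\mX,\mY_\rho)\geq c\rho^2
\quad\text{and}\quad
\GM_p(\mX,\mY_\rho)\leq
\begin{cases}
C\rho^{2+(n-1)/p}&\text{if }p>p_n,\\
C\rho^{2+(n-1)/p}\,(\log\frac1\rho)^{1/p}&\text{if }p=p_n.
\end{cases}
\]
Consequently, $\alpha(n,p)=2p/(2p+n-1)$ for all $p\in[p_n,\infty)$.
\end{theorem}

For surfaces, $\mY_\rho$ is a flat torus with corrugations of wavelength $\rho$, which change the metric tensor by about $\rho^2$. Only the geodesics that nearly follow a corrugation feel its full effect, and they join a proportion of about $\rho$ of all pairs of points. Yet a fixed proportion of all \emph{points} lie on such geodesics, and this is what Sturm's distance detects. In dimension $n$ we must reduce the proportion of pairs to $\rho^{n-1}$ without reducing the proportion of points. We do so by confining the perturbation to a neighborhood of a Nikodym-type set.

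All examples live on the torus $\T=\R^n/(200\Z)^n$, with coordinates in $[-100,100)^n$. We first prove a lower bound for Sturm's distance and an upper bound for the GM distance.

\subsection{A Lower Bound from Quadrilaterals}

A lower bound on Sturm's distance has to account for all joint embeddings, so we use an intrinsic quantity. The \textbf{defect} of a quadruple $(P,U,Q,V)$ in a metric space is
\[
\df\coloneqq d(P,Q)^2+d(U,V)^2-d(P,U)^2-d(U,Q)^2-d(Q,V)^2-d(V,P)^2.
\]
It vanishes for Euclidean parallelograms. For $0\leq\varepsilon\leq1/2$, call a closed Riemannian manifold \textbf{$\varepsilon$-flat} if $\mathrm{inj}\geq90$ and $|\mathrm{sec}|\leq\varepsilon/1600$.

\begin{lemma}\label{lem:quad}
Let $\mX$ be $\varepsilon$-flat.
\begin{itemize}
\item[(a)] A curve in $X$ from $P$ to $Q\neq P$ of length at most $d_X(P,Q)+\lambda<20$ stays within distance $\sqrt{20\lambda}$ of the shortest path from $P$ to $Q$.
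\item[(b)] Let $\mX$ and an mm-space $\mY$ be isometrically embedded in $Z$, and put $\psi(y)=d_Z(y,X)$. Every quadruple in $Y$ of diameter at most $15$ satisfies
\[
\df-\varepsilon\,d_Y(U,V)^2\leq C\big(\psi(P)+\psi(U)+\psi(Q)+\psi(V)\big).
\]
Moreover, $\int\psi\,d\mu_Y\leq\|d_Z\|_{L^1(\pi)}$ for every coupling $\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $d=d_X$. The ball $B=B(P,20)$ in $X$ is convex. By Hessian comparison, the squared distance from any point of $B$ has Hessian at least $2(1-\varepsilon)$ on $B$. Let $Q\in B$ and $s\in[0,1]$, and let $M_s$ be the point of the shortest path from $P$ to $Q$ with $d(P,M_s)=s\,d(P,Q)$. Then
\begin{equation}\label{eq:convex}
(1-s)d(P,x)^2+s\,d(x,Q)^2-s(1-s)d(P,Q)^2\geq(1-\varepsilon)d(x,M_s)^2\qquad(x\in B),
\end{equation}
because the left side and its gradient vanish at $x=M_s$.

For (a), let $x$ lie on the curve, and put $L=d(P,x)+d(x,Q)$ and $s=d(P,x)/L$. The left side of \eqref{eq:convex} equals $s(1-s)(L^2-d(P,Q)^2)\leq10\lambda$, which proves the claim.

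For (b), first apply \eqref{eq:convex} with $s=1/2$ at $x=U$ and $x=V$, and add. Since $2d(U,M_{1/2})^2+2d(V,M_{1/2})^2\geq d(U,V)^2$, we get $\df\leq\varepsilon\,d(U,V)^2$ for every quadruple in $X$ of diameter less than $20$. Now take a quadruple in $Y$, and let $S$ be the sum of the four values of $\psi$. If $S\geq1$, the assertion holds because $\df\leq450$. Otherwise, replace each point by a nearest point of $X$. Each distance changes by at most $S$, so each squared distance changes by at most $31S$, and the assertion follows. The last statement holds because $\psi(y)\leq d_Z(x,y)$ for all $x\in X$.
\end{proof}

\subsection{An Upper Bound from Geodesic Integrals}

Let $g$ be a smooth metric on $\T$ whose volume form is Lebesgue measure. Let $H:\T\to\R$ be smooth, and put
\begin{equation}\label{eq:conformal}
\eta\coloneqq\partial H/\partial x_n,\qquad g'\coloneqq(1+\eta)^{2/n}g.
\end{equation}
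We assume that $|\eta|\leq1/2$, that $g$ is within a factor of $2$ of the Euclidean metric, and that the curvatures of $g$ and $g'$ are bounded in terms of $n$. Let $\mX$ and $\mY$ be the mm-spaces defined by $g$ and $g'$, with distances $d$ and $d'$. Both have volume $200^n$ and bounded diameter. By Cheeger's injectivity radius estimate, both lie in $\Riem(n,\Lambda)$ for some $\Lambda=\Lambda(n)$.

For $\tilde g\in\{g,g'\}$ and a $\tilde g$-unit vector $\xi$, let $\gamma_\xi$ be the $\tilde g$-geodesic with initial velocity $\xi$, and define
\[
F_{\tilde g}(\xi)\coloneqq\sup_{0\leq r\leq1/10}\left|\int_0^r\eta(\gamma_\xi(s))\,ds\right|+\int_0^{1/10}\eta(\gamma_\xi(s))^2\,ds.
\]
Integrals over unit vectors are taken with respect to the Liouville measure of $\tilde g$.

\begin{lemma}\label{lem:xray}
In this setting, $\displaystyle\GM_p(\mX,\mY)^p\leq C\Big(\int F_g^p+\int F_{g'}^p+\int_\T|H|^p\Big)$.
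\end{lemma}

\begin{proof}
The map $\Phi(x)=x+H(x)e_n$ is a diffeomorphism of $\T$ with Jacobian $1+\eta$, so it pushes $\mu_Y$ to $\mu_X$. The maps $\Phi$ and $\Phi^{-1}$ have the same distortion, and
\[
|d'(x,x')-d(\Phi(x),\Phi(x'))|\leq|d'(x,x')-d(x,x')|+C|H(x)|+C|H(x')|.
\]
It remains to estimate $d'-d$. Let $\gamma$ and $\gamma'$ be shortest paths from $x$ to $x'$ for $g$ and $g'$, each parameterized by its own arclength. Measuring each path in the other metric gives
\[
d'(x,x')-d(x,x')\leq\frac1n\int_\gamma\eta,\qquad
d(x,x')-d'(x,x')\leq-\frac1n\int_{\gamma'}\eta+C\int_{\gamma'}\eta^2.
\]
Cut the paths into pieces of length $1/10$, the last of which may be shorter. If $\xi_g,\xi_{g'}$ are their initial velocities and $\varphi_{\tilde g}$ denotes geodesic flow, then
\[
|d'(x,x')-d(x,x')|^p\leq C\sum_{\tilde g\in\{g,g'\}}\ \sum_{0\leq j\leq C}F_{\tilde g}\big(\varphi_{\tilde g}^{j/10}(\xi_{\tilde g})\big)^p.
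\]
Integrate each term over $x'$ in $\tilde g$-polar coordinates about $x$, and then over $x$. The polar Jacobian is bounded above because of the curvature and diameter bounds. Since geodesic flow preserves Liouville measure, each term contributes at most $C\int F_{\tilde g}^p$.
\end{proof}

\subsection{Perturbations Along a Nikodym-Type Set}

Let $m=\lfloor(n-1)/2\rfloor$ and $k=\lfloor n/2\rfloor$, so that $m+k=n-1$. We write points as
\[
x=(t,y,z,u)\in\R\times\R^m\times\R^m\times\R^{k-m}.
\]
The coordinate $u$ is absent when $n$ is odd, and $y,z$ are absent when $n=2$. Factors and conditions involving absent coordinates are to be omitted. The last coordinate $x_n$ is $u$ for even $n$ and $z_m$ for odd $n$. Fix the following smooth functions:
\begin{itemize}
\item an even function $a$ supported in $\{1\leq|t|\leq2\}$ with $\int_1^2a=1$, and its primitive $A(t)=\int_0^ta$;
\item a function $\chi:\R\to[0,1]$ supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/4,1/4]$;
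\item a function $b_0$ on $\R^m$ supported in $\{|z|\leq1/5\}$ and equal to $1$ on $\{|z|\leq1/10\}$, and $b=\partial(z_mb_0)/\partial z_m$, which has the same two properties.
\end{itemize}
For small $\delta,\kappa\in(0,1)$, define
\begin{align}
g&\coloneqq dt^2+|dy|^2+|dz-\kappa a(t)\,dy|^2+du^2,\label{eq:g}\\
\eta&\coloneqq\delta\rho^2\,\chi(t)\,b(z/\rho)\cos(2\pi u/\rho).\label{eq:eta}
\end{align}
We will choose $\delta$ and then $\kappa$, both depending only on $n$.

The volume form of $g$ is Lebesgue measure, and $g$ is Euclidean outside $\{1\leq|t|\leq2\}$. Its Christoffel symbols and curvature are $O(\kappa)$. For small $\kappa$, its geodesics of length at most $180$ are nearly straight and cannot close up. By Klingenberg's lemma, $g$ is therefore $\varepsilon$-flat with $\varepsilon\leq C\kappa$.

The function $\eta$ equals $\partial H/\partial x_n$, where
\[
H=\tfrac{1}{2\pi}\delta\rho^3\chi(t)\,b(z/\rho)\sin(2\pi u/\rho)\quad(n\text{ even}),\qquad
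H=\delta\rho^2\chi(t)\,z_m\,b_0(z/\rho)\quad(n\text{ odd}).
\]
In both cases $\int|H|^p\leq C\rho^{3p+m}$. Also $|\nabla^j\eta|\leq C\delta\rho^{2-j}$ for $j=0,1,2$, so the metric $g'$ of \eqref{eq:conformal} has curvature bounded independently of $\rho$. Let $\mX,\mY_\rho\in\Riem(n,\Lambda)$ be the spaces defined by $g$ and $g'$.

\begin{lemma}\label{lem:small}
For $\tilde g\in\{g,g'\}$ and every $p\geq1$,
\[
\int F_{\tilde g}^p\leq C\rho^{2p+n-1}\sum_{1\leq2^j\leq C/\rho}2^{j(p_n-p)}.
\]
\end{lemma}

\begin{proof}
Suppose that $F_{\tilde g}(\xi)\neq0$, and consider $\gamma_\xi=(t,y,z,u)$ on $[0,1/10]$. This arc meets the support of $\eta$, so it stays in $\{|t|<1\}$. There the Christoffel symbols of $\tilde g$ are $O(\rho)$, so $|\ddot\gamma_\xi|\leq C_1\rho$ for some $C_1=C_1(n)\geq1$. Let $\nu=(\dot z(0),\dot u(0))\in\R^k$. We first show that
\begin{equation}\label{eq:F}
F_{\tilde g}(\xi)\leq\frac{C\rho^3}{\rho+|\nu|}.
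\end{equation}
The integral of $\eta^2$ is $O(\rho^4)$, which is small enough. Since $|\eta|\leq C\rho^2$, we may assume that $|\nu|\geq2C_1\rho$.

If $|\dot z(0)|\geq C_1\rho$, then $|\dot z-\dot z(0)|\leq|\dot z(0)|/10$ along the arc. The arc therefore spends time at most $C\rho/|\dot z(0)|$ in $\{|z|\leq\rho\}$. This proves \eqref{eq:F} when $|\dot z(0)|\geq|\nu|/2$. The same time bound shows that
\[
B(s)\coloneqq\chi(t(s))\,b(z(s)/\rho)
\]
has total variation at most $C$ when $|\dot z(0)|\geq C_1\rho$. This is also true when $|\dot z(0)|<C_1\rho$, since then $|\dot B|\leq C$.

It remains to treat the case $|\dot u(0)|\geq|\nu|/2$. Here $|\dot u|\geq|\nu|/4$ along the arc, and integration by parts gives
\[
\left|\int_0^rB\cos\frac{2\pi u}{\rho}\,ds\right|
\leq\frac{\rho}{2\pi}\left(2\sup\left|\frac{B}{\dot u}\right|+\int_0^r\Big(\frac{|\dot B|}{|\dot u|}+\frac{|B\ddot u|}{\dot u^2}\Big)ds\right)\leq\frac{C\rho}{|\nu|}.
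\]
This completes the proof of \eqref{eq:F}.

Next, for $\theta\geq\rho$, we bound the measure of the set of $\xi$ with $F_{\tilde g}(\xi)\neq0$ and $|\nu|\leq\theta$. On $\{|t|<1\}$, Liouville measure is comparable to the product of Lebesgue measure and the round measure on directions. The admissible directions have measure at most $C\theta^k$. If $n\geq3$, the arc must also meet $\{|z|\leq\rho\}$. For a given direction, this confines $z(0)$ to the $C\rho$-neighborhood of a segment of length at most $\theta$ in $\R^m$, which has volume at most $C\rho^{m-1}\theta$. The measure is thus at most $C\theta$ for $n=2$, and at most $C\rho^{m-1}\theta^{k+1}$ for $n\geq3$. Both bounds equal $C\rho^{n-1}(\theta/\rho)^{p_n}$. Combining this with \eqref{eq:F} and summing over $\theta=2^j\rho$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:large}
For suitable $\delta$ and $\kappa$ depending only on $n$, we have $\GWe_1(\mX,\mY_\rho)\geq c\rho^2$.
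\end{lemma}

\begin{proof}
Let $\Omega\subset\R^n$ be the set of parameters $(\tau,y_0,v,u_0)$ with
\[
|\tau|\leq\tfrac12,\qquad|y_0|\leq1,\qquad|v|\leq\tfrac12,\qquad u_0\in[0,1],\qquad\mathrm{dist}(u_0,\rho\Z)\leq\tfrac{\rho}{12},
\]
where $y_0,v\in\R^m$. Its volume is positive and independent of $\rho$. To each parameter we associate the curve
\[
\gamma(t)\coloneqq(t,\ y_0+tv,\ \kappa A(t)v,\ u_0),\qquad\tau-3\leq t\leq\tau+9,
\]
which lies in $\{z=0\}$ for $|t|\leq1$, and the four points
\[
P=\gamma(\tau-3),\qquad Q=\gamma(\tau+9),\qquad U=\gamma(\tau+3)+\rho e_n,\qquad V=\gamma(\tau+3)-\rho e_n.
\]
The $g$-length of $\gamma$ is $2\ell$, where $\ell=6\sqrt{1+|v|^2}<7$. Projection to the flat $(t,y)$-torus is $1$-Lipschitz for $g$, so $\gamma$ is the shortest path and $d(P,Q)=2\ell$. We estimate the six distances in $\mY_\rho$.

\emph{The sides.} The two curves
\[
t\mapsto\gamma(t)\pm\rho\Big(1-\frac{|t-\tau-3|}{6}\Big)e_n
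\]
join $P$ to $Q$ through $U$ and through $V$. By \eqref{eq:g}, each of their four halves has $g$-length exactly $\sqrt{\ell^2+\rho^2}$. When $|t|\leq1/2$, the displacement from $\gamma(t)$ has size between $\rho/3$ and $2\rho/3$. For odd $n$ this gives $b(z/\rho)=0$. For even $n$ it gives $z=0$ and $\cos(2\pi u/\rho)\leq0$. Thus $\eta\leq0$ on both curves, and the four sides have $d'$-length at most $\sqrt{\ell^2+\rho^2}$.

\emph{The short diagonal.} The metric $g'$ is Euclidean on $\{2\leq t\leq4\}$, so $d'(U,V)=2\rho$.

\emph{The long diagonal.} Let $\gamma'$ be a $g'$-shortest path from $P$ to $Q$. Since $|\eta|\leq C\delta\rho^2$, its $g$-length lies between $2\ell$ and $2\ell+C\delta\rho^2$. By Lemma \ref{lem:quad}(a), it stays within Euclidean distance $C\sqrt\delta\,\rho$ of $\gamma$, with $C$ independent of $\kappa$. Fix $\delta$ so that this distance is at most $\rho/12$. At points of $\gamma'$ with $|t|\leq1/2$, we then have $|z|\leq\rho/12$ and $\mathrm{dist}(u,\rho\Z)\leq\rho/6$. Hence $\eta\geq\frac12\delta\rho^2\chi(t)$ all along $\gamma'$. As $\gamma'$ crosses the slab $\{|t|\leq1/4\}$, we conclude that
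\[
d'(P,Q)\geq2\ell+c\delta\rho^2.
\]

The quadruple has diameter less than $15$, and the three estimates give
\[
\df-\varepsilon\,d'(U,V)^2\geq(2\ell+c\delta\rho^2)^2+4\rho^2-4(\ell^2+\rho^2)-4\varepsilon\rho^2\geq(c\delta-C\kappa)\rho^2.
\]
Fix $\kappa>0$ so small that the last coefficient is positive. By Lemma \ref{lem:quad}(b), every joint embedding of $\mX$ and $\mY_\rho$ satisfies
\begin{equation}\label{eq:psi}
\psi(P)+\psi(U)+\psi(Q)+\psi(V)\geq c\rho^2
\end{equation}
for all parameters in $\Omega$.

Each of the four points has $|t|\geq2$, where $A(t)=\pm1$. Up to a fixed translation, it is therefore given by a map
\[
(\tau,y_0,v,u_0)\mapsto(\tau+j,\ y_0+(\tau+j)v,\ \pm\kappa v,\ u_0),\qquad j\in\{-3,3,9\}.
\]
This map is injective, and its Jacobian has absolute value $\kappa^m$, independently of $\rho$. Integrating \eqref{eq:psi} over $\Omega$ gives $\int\psi\,d\mu_{Y_\rho}\geq c\rho^2$. The last statement of Lemma \ref{lem:quad}(b) finishes the proof.
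\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The lower bound is Lemma \ref{lem:large}. For $p\geq p_n\geq k$ we have $\int|H|^p\leq C\rho^{3p+m}\leq C\rho^{2p+n-1}$. The sum in Lemma \ref{lem:small} is bounded if $p>p_n$, and is $O(\log\frac1\rho)$ if $p=p_n$. Lemma \ref{lem:xray} now gives the upper bound. Since $\GWe_1\leq\GWe_p$ and $\GW_p\leq\GM_p$, letting $\rho\to0$ shows that $\alpha(n,p)\leq2p/(2p+n-1)$. Theorem \ref{thm:upper} gives the opposite inequality.
\end{proof}

\subsection{Examples for Every $p$}

Two simpler constructions apply without any restriction on $p$.

\begin{theorem}\label{thm:allp}
Let $n\geq2$ and $p\in[1,\infty)$, and let $\mX$ be the Euclidean torus $\T$. For some $\Lambda=\Lambda(n)$, the following hold.
\begin{itemize}
\item[(a)] There are $\mY_\rho\in\Riem(n,\Lambda)$ with $\GWe_1(\mX,\mY_\rho)\geq c\rho^3$ and $\GM_p(\mX,\mY_\rho)\leq C\rho^{3+(n-1)/p}$. Hence $\alpha(n,p)\leq3p/(3p+n-1)$.
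\item[(b)] There are $\mY_\rho\in\Geo(n,\Lambda)$ with $\GWe_1(\mX,\mY_\rho)\geq c\rho^2$ and $\GM_p(\mX,\mY_\rho)\leq C\rho^{2+(n-1)/p}$. Hence the exponent of Theorem \ref{thm:upper} is optimal on $\Geo(n,\Lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
The space $\mX$ is $0$-flat. Write points of $\R^n$ as $x=(x_1,\bar x)$.

(a) Use \eqref{eq:conformal} with $g$ Euclidean and $H=\delta\rho^2x_n\prod_{i=1}^n\chi(x_i/\rho)$. Then $|\nabla^j\eta|\leq C\delta\rho^{2-j}$ for $j\leq2$, and $\eta$ is supported in a cube of side $\rho$. Geodesics of either metric have acceleration $O(\rho)$, so an arc of length $1/10$ spends time $O(\rho)$ in this cube. The initial vectors of the arcs that meet the cube have measure $O(\rho^{n-1})$. Thus $\int F_{\tilde g}^p\leq C\rho^{3p+n-1}$. Also $\int|H|^p\leq C\rho^{3p+n}$, and Lemma \ref{lem:xray} gives the upper bound.

For $|\tau|\leq1/2$ and $v\in\R^{n-1}$ with $|v|\leq1/4$, put $\gamma(t)=(t,tv)$. Consider the Euclidean parallelogram
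\[
P=\gamma(\tau-3),\qquad Q=\gamma(\tau+9),\qquad U=\gamma(\tau+3)+e_n,\qquad V=\gamma(\tau+3)-e_n.
\]
Its sides miss the cube, so the four side distances do not increase when $d$ is replaced by $d'$. Also $d'(U,V)=2$, because $U$ and $V$ are at distance more than $2$ from the cube. As in Lemma \ref{lem:large}, for small fixed $\delta$, a $g'$-shortest path from $P$ to $Q$ stays within $\rho/12$ of $\gamma$. Its points with $|x_1|\leq\rho/2$ therefore have $|\bar x|<\rho/4$, and so $\eta=\delta\rho^2\chi(x_1/\rho)$ all along it. Hence $d'(P,Q)\geq d(P,Q)+c\rho^3$, and the defect in $\mY_\rho$ is at least $c\rho^3$. Each vertex depends injectively on $(\tau,v)$, with Jacobian at least $1$ in absolute value. Integrating Lemma \ref{lem:quad}(b) over $(\tau,v)$ gives the lower bound.

(b) For $x\in\R^n\setminus\{0\}$, put
\[
\|x\|\coloneqq|x|\left(1+\delta\rho^2\chi\Big(\frac{|\bar x|}{\rho|x|}\Big)\right).
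\]
Near the unit sphere, this differs from $|x|$ by $O(\delta)$ in $C^2$, uniformly in $\rho$. For small fixed $\delta$, the Hessian of $\|x\|^2$ therefore has eigenvalues in $[1,3]$. So $\|\cdot\|$ is a strictly convex norm, and
\[
\|x+w\|^2+\|x-w\|^2\leq2\|x\|^2+3\|w\|^2.
\]
Let $\mY_\rho$ be $\T$ with the quotient distance $d'$ of this norm and normalized Lebesgue measure. Properties (G1) and (G2) are clear. Property (G3) follows from the last inequality by choosing a lift of $a$ nearest to a lift of $o$.

We have $0\leq d'-d\leq C\rho^2$. Moreover, $d'=d$ unless a shortest Euclidean vector $x$ between the two points satisfies $|\bar x|\leq\rho|x|$, and such pairs have measure $O(\rho^{n-1})$. The identity map thus gives the upper bound. Finally, for every $x\in\T$, the quadruple
\[
(x,\ x+e_1+e_n,\ x+2e_1,\ x+e_1-e_n)
\]
has defect $4(1+\delta\rho^2)^2-4\geq8\delta\rho^2$ in $\mY_\rho$. Integrating Lemma \ref{lem:quad}(b) over $x$ gives the lower bound.
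\end{proof}

\begin{remark}
Let $n\geq3$ and $p<p_n$. For the manifolds of Theorem \ref{thm:sharp}, Lemmas \ref{lem:xray} and \ref{lem:small} give $\GM_p(\mX,\mY_\rho)^p\leq C\rho^{3p+m-1}$, where $m=\lfloor(n-1)/2\rfloor$. Together with Theorems \ref{thm:upper} and \ref{thm:allp}(a), this shows that
\[
\frac{2p}{2p+n-1}\leq\alpha(n,p)\leq\min\left\{\frac{2p}{3p+m-1},\ \frac{3p}{3p+n-1}\right\}.
\]
The exact value in this range remains open. By Theorem \ref{thm:allp}(b), any improvement of the lower bound must use a property of Riemannian manifolds beyond (G1)--(G3).
\end{remark}

\end{document}
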